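# The Value of Memory in Entropy-Regularized Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an entropy-regularized stochastic game, each of two opposed players is rewarded for the causal entropy of its strategy, at a temperature of its own. Markovian strategies suffice when the horizon or the discount factor is fixed. However, a player who must perform well at every long horizon may need unbounded memory. In this paper, we ask whether regularization can remove this need, and we determine the most that memory can be worth. Suppose that the payoffs lie in $[0,\rho]$, the temperatures are $T_1$ and $T_2$, and player 2 has $k$ actions. Let $\kappa$ be the least entropy per stage that player 1 must give up to hold the play in a set of states that it could leave. We prove that the worst-case long-run loss from restricting player 1 to stationary strategies is exactly
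$$\min\{\rho,\ (\rho+T_2\log k-T_1\kappa)^+\},$$
and that a clock and a finite deterministic memory do not reduce it. When this quantity vanishes, the discounted equilibrium strategy for a discount factor near one is near-optimal in all sufficiently long games, with no ergodicity assumption. In a numerical example, raising the temperature of player 1 first creates a need for memory and then removes it, exactly at the predicted threshold.

## I. Introduction

In a zero-sum stochastic game [2], two players repeatedly choose actions that determine a payoff and the law of the next state. Savas, Ahmadi, Tanaka and Topcu [1] add to the objective of player $i$ the causal entropy of its strategy, with a weight $T_i=1/\beta_i$ that we call its temperature. A distinctive feature of their model is that the two temperatures may differ. They show that Markovian strategies suffice in $N$-stage games and that stationary strategies suffice in discounted games.

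These strategies are tuned to one horizon or one discount factor. If a player knows only that the game will be long, it needs a single strategy that is good at all long horizons. Without regularization, such a strategy may have to depend on the past in a complicated way. In the Big Match [3], player 1 can secure almost $1/2$, but no Markovian strategy secures more than $0$. The reason is that the play can linger in a region where player 1 collects high payoffs while its prospects slowly deteriorate.

Entropy changes this picture. To make the play linger, a player has to suppress the actions that lead away, and so it gives up entropy at a positive rate. This suggests that a sufficiently hot player might not need memory at all.

In this paper, we show that this is true in every game, and we find the sharp condition. Let $\kappa$ be the cheapest rate of entropy at which player 1 can make the play linger, and let
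$$\theta:=\rho+T_2\log k-T_1\kappa. \tag{1}$$
We first prove that the discounted equilibrium strategy of player 1 loses at most $\theta^+$ in long games, up to an error that vanishes as the discount factor tends to one. We then construct six-state games, for every choice of the parameters, in which every finite-memory strategy loses nearly $\min\{\rho,\theta^+\}$. The asymmetry allowed in [1] is essential. With a common temperature and equally many actions, the worst-case loss is the whole payoff range, however high the temperature is.

**Related work.** Mertens and Neyman [4] prove that finite stochastic games have strategies that are near-optimal at all long horizons. Bolte, Gaubert and Vigeral [5] extend this to a class of definable games with compact action sets. Their results give the convergence of the regularized values, but they do not give stationary strategies. Positional strategies in turn-based games with Kullback–Leibler payments are studied in [6].

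Stationary near-optimal strategies are known to exist in irreducible, perfect-information and single-controller games [7], in recursive games [8], and whenever the player has an exactly optimal strategy [9]. The closest result to our upper bound is that of Thuijsman and Vrieze [10], who build long-run near-optimal strategies for recursive games from discounted ones. We share with their setting the basic mechanism that the discounted value is a submartingale while the running payoff lies below it. In our games, this inequality can fail at individual states. We show that entropy restores it on average, for arbitrary transitions and payoffs.

The best stationary guarantee in a given finite game is characterized by a nonlinear program in [11]. Without regularization, memory can be worth the whole payoff range, as an example in [12] shows. Hansen, Ibsen-Jensen and Neyman [13] prove that a clock and a finite public memory are worthless in the Big Match, and we adapt their approach in Proposition 5(b). To our knowledge, the dependence of the value of memory on the temperatures has not been studied before.

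## II. Background

**Notation:** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and we set $s^+=\max\{s,0\}$, $s^-=(-s)^+$ and $\log^+s=(\log s)^+$. Logarithms are natural. For a distribution $a$ on $j$ points, $H(a)$ is its entropy and $D(a):=\log j-H(a)\in[0,\log j]$ is its divergence from the uniform distribution.

### A. Two-Player Stochastic Games

A game has a set $\mathcal X$ of $n$ states, action sets $\mathcal U$ and $\mathcal W$ of sizes $m,k\ge2$, transition probabilities $\mathcal P(x'|x,u,w)$, and payoffs $\mathcal R(x,u,w)\in[0,\rho]$ with $\rho>0$. Player 1 maximizes and player 2 minimizes. We extend $\mathcal P$ and $\mathcal R$ bilinearly to mixed actions. For $z:\mathcal X\to\mathbb R$, we write $\mathcal Pz(x,a,b):=\sum_{x'}\mathcal P(x'|x,a,b)z(x')$.

The state and actions at stage $t$ are $X_t,U_t,W_t$. The history $h_t$ consists of the past states and realized actions together with $X_t$. Strategies $\sigma$ and $\tau$ assign to it mixed actions $\sigma_t(h_t)\in\Delta(\mathcal U)$ and $\tau_t(h_t)\in\Delta(\mathcal W)$.

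A strategy is *stationary* if its mixed action depends only on $X_t$, and *Markovian* if it depends only on $(t,X_t)$. It has *finite memory* if its mixed action depends only on $(t,X_t,M_t)$, where $M_t$ takes values in a finite set $\mathcal M$, $M_1$ is fixed, and $M_{t+1}$ is a function of $(t,M_t,X_t,U_t,W_t,X_{t+1})$.

### B. Causal Entropy Regularization

Fix temperatures $T_1>0$ and $T_2\ge0$, where $T_2=0$ describes a perfectly rational opponent. The causal entropy of $\sigma$ is $\sum_t\mathbb E\,H(\sigma_t(h_t))$, and likewise for $\tau$. We therefore set
$$g(x,a,b):=\mathcal R(x,a,b)-T_1D(a)+T_2D(b)$$
and $g_t:=g(X_t,\sigma_t(h_t),\tau_t(h_t))$. For an initial state $x$, the evaluation functions are
$$\Phi_N(x,\sigma,\tau):=\frac1N\sum_{t=1}^N\mathbb E g_t,\qquad \Phi_\gamma(x,\sigma,\tau):=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb E g_t .$$
These are the objectives of [1] with no terminal payoff, normalized per stage and shifted by the constant $T_1\log m-T_2\log k$. For $\gamma\in(0,1)$, we write $\ell:=(1-\gamma)/\gamma$ throughout.

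Let $\Psi(z)[x]:=\max_a\min_b\{g(x,a,b)+\mathcal Pz(x,a,b)\}$. By [1], the two games have values, which satisfy
$$v_N=\Psi^N(0)/N,\qquad v_\gamma=(1-\gamma)\Psi(v_\gamma/\ell).$$
The maximizers in the second equation form a stationary equilibrium strategy $\sigma_\gamma$. Since either player can play uniformly, $v_N$ and $v_\gamma$ lie in $[0,\rho]$.

## III. Problem Statement

We evaluate a strategy of player 1 by its *long-run guarantee*
$$G(x,\sigma):=\liminf_{N\to\infty}\ \inf_\tau\ \Phi_N(x,\sigma,\tau),$$
where $\tau$ ranges over all strategies. Let $v^S(x)$, $v^M(x)$, $v^F(x)$ and $v(x)$ be the suprema of $G(x,\sigma)$ over stationary, Markovian, finite-memory and arbitrary strategies, respectively. Then
$$0\le v^S\le v^M\le v^F\le v\le\rho. \tag{2}$$

**Problem 1:** Find conditions on the temperatures under which $v^S=v$, and synthesize stationary strategies whose guarantees approach $v$.

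**Problem 2:** For arbitrary temperatures, determine how large $v-v^S$, $v-v^M$ and $v-v^F$ can be.

## IV. Sufficiency of Stationary Strategies and the Value of Memory

We begin with a preparatory fact that connects $v$ to the games of [1]. The convergence of the values also follows from [5]. We derive the statement from [4], because our players do not observe each other's mixed actions.

**Proposition 1:** We have $v=\lim_{N\to\infty}v_N=\lim_{\gamma\to1}v_\gamma$.

**Proof:** See Appendix A. $\square$

### A. Guarantees of Stationary Strategies

A stationary strategy $\sigma$ and a deterministic stationary strategy $f:\mathcal X\to\mathcal W$ induce a Markov chain on $\mathcal X$. We call a recurrent class $\mathcal C$ of this chain a *confinement* if player 1 could leave it, that is, if $\mathcal P(\mathcal C|x,u,f(x))<1$ for some $x\in\mathcal C$ and $u\in\mathcal U$. Its *cost* is $\sum_{x\in\mathcal C}\pi(x)D(\sigma(x))$, where $\pi$ is the invariant distribution on $\mathcal C$.

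The *confinement cost* $\kappa$ of the game is the infimum of these costs over all $\sigma$, $f$ and $\mathcal C$. It depends only on $\mathcal P$. We assume that a confinement exists and treat the other case in the remark below.

**Proposition 2:** If $p$ is the smallest positive transition probability, then $(p/m)^n/n\le\kappa\le\log m$.

**Proof:** See Appendix A. $\square$

Regularized equilibrium strategies have full support, so they never confine the play exactly. The next proposition shows that a long delay is nearly as expensive per stage as a confinement.

**Proposition 3:** There is a constant $C>0$, depending only on $\mathcal P$, with the following property. Suppose that $S\subseteq\mathcal X$ is reachable from every state in the chain induced by $(\sigma,f)$. Let $t_S$ be the first stage with $X_t\in S$, and let $L:=\mathbb E[t_S-1]$. Then, from every initial state,
$$\mathbb E\sum_{t<t_S}D(\sigma(X_t))\ \ge\ \kappa L-C\big(1+\log(1+L)\big).$$

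**Proof:** See Appendix A. $\square$

We call a stationary strategy $\sigma$ together with a function $z:\mathcal X\to[0,\rho]$ a *$\gamma$-certificate* if
$$z(x)\le(1-\gamma)\,g(x,\sigma(x),b)+\gamma\,\mathcal Pz(x,\sigma(x),b)\quad\text{for all }x\in\mathcal X,\ b\in\Delta(\mathcal W). \tag{3}$$
The pair $(\sigma_\gamma,v_\gamma)$ is an example. With $\theta$ as in (1) and $B:=T_1C$, define
$$e(\gamma):=B\ell\Big(2+\log^+\frac{B}{\theta^-+B\ell}\Big).$$
As $\gamma\to1$, we always have $e(\gamma)=O(\ell\log(1/\ell))$. If $\theta<0$, then $e(\gamma)=O(\ell)$.

The following proposition is the main step. It bounds how far player 2 can drive down a certificate, no matter how long it tries.

**Proposition 4:** Let $(\sigma,z)$ be a $\gamma$-certificate. For every initial state $x$, strategy $\tau$ and stage $t$,
$$\mathbb E\,z(X_t)\ge z(x)-\theta^+-e(\gamma).$$

**Proof:** Write $Q_wy(x):=\mathcal Py(x,\sigma(x),w)$. Consider the functions $y$ that satisfy $y\le z$ and $y\le Q_wy$ for all $w\in\mathcal W$. The zero function is one of them. Their pointwise supremum $\underline z\ge0$ is one as well, since each $Q_w$ is monotone. Under any $\tau$, the process $\underline z(X_t)$ is a submartingale, so $\mathbb Ez(X_t)\ge\mathbb E\underline z(X_t)\ge\underline z(x)$. It therefore suffices to prove that $\underline z\ge z-\theta^+-e(\gamma)$.

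We first reduce to a deterministic stationary opponent. Let $S_0:=\{\underline z=z\}$, and call $w$ *tight* at $x$ if $\underline z(x)=Q_w\underline z(x)$. Let $Y$ be the set of states from which $S_0$ cannot be reached using $\sigma$ and tight actions. On $Y$ we have $\underline z<z$, and tight actions keep the play in $Y$. Hence, for small $\epsilon>0$, the function $\underline z+\epsilon\mathbf 1_Y$ satisfies the same constraints as $\underline z$. By maximality, $Y$ is empty. For $x\notin S_0$, let $f(x)$ be a tight action that begins a shortest such path to $S_0$, and define $f$ arbitrarily on $S_0$.

Let $\delta:=\theta^++B\ell$ and $S:=S_0\cup\{z\le\delta\}$. Under $(\sigma,f)$, the set $S$ is reachable from every state, so $L=\mathbb E[t_S-1]$ is finite. Moreover, $\underline z(X_t)$ is a martingale up to stage $t_S$. On $S$ we have $\underline z\ge z-\delta$, because $\underline z\geq 0$. Thus
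$$\underline z(x)=\mathbb E\,\underline z(X_{t_S})\ge\mathbb E\,z(X_{t_S})-\delta. \tag{4}$$

At a state $x'\notin S$, we have $z(x')>\delta$ and
$$g(x',\sigma(x'),f(x'))\le\rho+T_2\log k-T_1D(\sigma(x'))=\theta+T_1\big(\kappa-D(\sigma(x'))\big).$$
Put $\eta:=\delta-\theta=\theta^-+B\ell>0$. Applying (3) with $b=f(x')$ gives
$$Q_{f(x')}z(x')-z(x')\ \ge\ \ell\big[z(x')-g(x',\sigma(x'),f(x'))\big]\ \ge\ \ell\big[\eta+T_1\big(D(\sigma(x'))-\kappa\big)\big].$$
We sum over the stages $t<t_S$, take expectations and use Proposition 3:
$$\mathbb E\,z(X_{t_S})-z(x)\ \ge\ \ell\big[\eta L-B(1+\log(1+L))\big]\ \ge\ -B\ell\big(1+\log^+(B/\eta)\big).$$
The last inequality holds because the bracket is minimized over $L\ge0$ at $1+L=\max\{1,B/\eta\}$. Combining this with (4) proves the claim. $\square$

Consequently, we obtain the following solution to Problem 1.

**Theorem 1:** Let $(\sigma,z)$ be a $\gamma$-certificate. For all $x$, $\tau$, $N\geq1$ and $\gamma'\in[\gamma,1)$,
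$$\Phi_N(x,\sigma,\tau)\ge z(x)-\theta^+-e(\gamma)-\frac{\rho}{\ell N},\qquad \Phi_{\gamma'}(x,\sigma,\tau)\ge z(x)-\theta^+-e(\gamma).$$
In particular, $v-v^S\le\theta^+$ in every game. If
$$\frac{\kappa}{\beta_1}\ \ge\ \rho+\frac{\log k}{\beta_2}, \tag{5}$$
then $v^S=v$, and $G(x,\sigma_\gamma)\to v(x)$ as $\gamma\to1$.

**Proof:** Let $\bar z_t:=\mathbb Ez(X_t)$. Applying (3) with $b=\tau_t(h_t)$ gives
$$\mathbb Eg_t\ge\frac{\bar z_t-\gamma\bar z_{t+1}}{1-\gamma}=\bar z_t+\frac{\bar z_t-\bar z_{t+1}}{\ell}.$$
Summing with equal weights and with discount weights, we get
$$\Phi_N\ge\frac1N\sum_{t\le N}\bar z_t-\frac{\rho}{\ell N},\qquad \Phi_{\gamma'}\ge\frac{1-\gamma'}{1-\gamma}\Big[\bar z_1+(\gamma'-\gamma)\sum_{t\ge2}(\gamma')^{t-2}\bar z_t\Big].$$
The last expression is a convex combination of the $\bar z_t$. Both bounds now follow from Proposition 4. For the remaining claims, take $(\sigma,z)=(\sigma_\gamma,v_\gamma)$, let $N\to\infty$ and then $\gamma\to1$, and use Proposition 1. $\square$

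By Proposition 2, condition (5) holds in any given game once $T_1$ is large enough. Suitable strategies can be computed by the value iteration of [1], started from zero, as in Algorithm 1.

> **Algorithm 1:** Stationary strategy for long games
>
> 1. **Initialize:** $z^0=0$.
> 2. For $j=1,\dots,J$, set $z^j=(1-\gamma)\Psi(z^{j-1}/\ell)$, and let $\sigma^j(x)$ be the maximizing mixed action at $x$.
> 3. **Return** $(\sigma^J,z^J)$.

Since $\Psi$ is monotone and $\Psi(0)\ge0$, the iterates increase, and $0\le v_\gamma-z^J\le\rho\gamma^J$. The inequality $z^{J-1}\le z^J$ shows that the output is a $\gamma$-certificate. Hence Theorem 1 applies after any number of iterations.

**Remark:** The proofs use only that every confinement costs at least $\kappa$. Any positive lower bound may therefore replace $\kappa$, with $C$ depending on that bound. If no confinement exists, every positive number is such a bound, and $v^S=v$ at all temperatures.

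Condition (5) does not make uniform play near-optimal. For instance, let $T_2=0$, and let the payoff be $1$ at an absorbing target and $0$ elsewhere. Then $v$ is the value of the reachability game for every $T_1$, because player 1 can pursue the target for a long finite time and play uniformly afterwards. For large $T_1$, Theorem 1 thus recovers Everett's theorem [8] for reachability games.

### B. The Exact Value of Memory

We now show that the bound of Theorem 1 cannot be improved, beyond the trivial cap $\rho$, for any values of the parameters. Let $\mathcal U=\{0,\dots,m-1\}$ and $\mathcal W=\{0,\dots,k-1\}$, and fix $q\in(0,1]$ and $\xi,\zeta\in(0,1)$.

The game has two *high* states $\mathrm{hi}_0,\mathrm{hi}_1$, two *low* states $\mathrm{lo}_0,\mathrm{lo}_1$, and two absorbing states $\mathrm{win}$ and $\mathrm{lose}$. The payoff is $\rho$ at the high states and at $\mathrm{win}$, and $0$ elsewhere. To *go high* means to move to $\mathrm{hi}_1$ with probability $q$ and to $\mathrm{hi}_0$ otherwise. To *go low* is defined in the same way. The transitions are as follows.

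| State | Actions | Transition |
|---|---|---|
| $\mathrm{hi}_0$ | $w=0$ | go high |
| $\mathrm{hi}_0$ | $w\ne0$ | win |
| $\mathrm{hi}_1$ | $u=0,\ w=0$ | go high |
| $\mathrm{hi}_1$ | $u=0,\ w\ne0$ | go low |
| $\mathrm{hi}_1$ | $u\ne0,\ w=0$ | lose with probability $\xi$, otherwise go high |
| $\mathrm{hi}_1$ | $u\ne0,\ w\ne0$ | win |
| $\mathrm{lo}_0$ | all | go high with probability $\zeta$, otherwise go low |
| $\mathrm{lo}_1$ | $u=0$ | go high with probability $\zeta$, otherwise go low |
| $\mathrm{lo}_1$ | $u\ne0$ | lose |

**Proposition 5:** This game has the following properties.

(a) Its confinement cost is $\kappa=q\log m$.

(b) At both high states, $v^F\le(\rho+T_2\log k)\,\zeta/q$.

(c) If $0<c<\min\{\rho,\theta\}$, then for every $\zeta$ there is a $\xi$ such that $v\ge c$ at one of the high states.

**Proof:** See Appendix A. $\square$

We can now solve Problem 2.

**Theorem 2:** Fix $m,k\ge2$, $\rho>0$, $\kappa\in(0,\log m]$, $T_1>0$ and $T_2\ge0$. Over all games with these parameters and all initial states,
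$$\sup\,(v-v^S)=\sup\,(v-v^M)=\sup\,(v-v^F)=\min\big\{\rho,\ (\rho+T_2\log k-T_1\kappa)^+\big\}.$$
In particular, stationary strategies suffice for player 1 in all such games if and only if (5) holds.

**Proof:** By (2) and Theorem 1,
$$0\le v-v^F\le v-v^M\le v-v^S\le\min\{\rho,\theta^+\}.$$
The six-state game with $q=\kappa/\log m$ has the prescribed parameters, which settles the case $\theta\le0$. If $\theta>0$, Proposition 5 gives a game and a state with
$$v-v^F\ge c-(\rho+T_2\log k)\zeta/q.$$
Let $\zeta\to0$ and $c\to\min\{\rho,\theta\}$. $\square$

If $T_1\log m\le T_2\log k$, then $\theta\ge\rho$, and the worst-case loss is the whole payoff range. This includes the quantal response case $\beta_1=\beta_2$ with $m=k$. Since either this inequality or its reverse always holds, a choice of temperatures can reduce the worst-case loss of at most one of the two players.

## V. A Numerical Example

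We illustrate the results on a variant of the Big Match that can be solved explicitly. There is one non-absorbing state, and $\mathcal U=\mathcal W=\{0,1\}$. If $u=0$, player 1 receives $2-w$ and the state does not change. If $u=1$, the play is absorbed, and player 1 receives the current $w$ at this and every later stage. Here $\rho=2$, $\kappa=\log2$ and $\theta=2-(T_1-T_2)\log2$. Without regularization, always playing $u=0$ is optimal, so memory is useless.

Let $s$ and $y$ be the probabilities of $u=1$ and $w=1$, and write $H$ for the binary entropy. The stage payoff is
$$g(s,y)=\varphi(y)-2s(1-y)+T_1H(s),\qquad \varphi(y):=\theta-y-T_2H(y).$$
In equilibrium, both players play uniformly after absorption. The discounted payoff of a stationary pair is then $(1-\omega)g(s,y)+\omega y$, where $\omega=s/(\ell+s)$ ranges over $[0,\gamma]$.

By considering $s\le\sqrt\ell$ and $s>\sqrt\ell$ separately, we see that $(1-\omega)|g(s,y)-\varphi(y)|\to0$ uniformly as $\gamma\to1$. Since $\varphi$ is convex, the minimax theorem gives
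$$v=\max_{\omega\in[0,1]}\min_y\big[(1-\omega)\varphi(y)+\omega y\big]=\min_y\max\{y,\varphi(y)\}.$$
A stationary strategy with $s>0$ is held to $0$ if player 2 plays $w=0$ until absorption and uniformly afterwards. The strategy $s=0$ guarantees $\min_y\varphi(y)$. Hence $v^S=(\min_y\varphi(y))^+$. For $T_2=1$, these formulas give the following values.

| $T_1$ | 0.5 | 1 | 1.5 | 2 | 3 | 3.5 | $\ge3.89$ |
|---|---|---|---|---|---|---|---|
| $\theta$ | 2.347 | 2.000 | 1.653 | 1.307 | 0.614 | 0.267 | $<0$ |
| $v$ | 1.033 | 0.691 | 0.481 | 0.335 | 0.122 | 0.044 | 0 |
| $v^S$ | 1.033 | 0.687 | 0.340 | 0 | 0 | 0 | 0 |

Moderate regularization creates a need for memory that the original game does not have. Since $\varphi(0)=\theta$, we have $v>0=v^S$ for all small $\theta>0$. The need for memory therefore ends exactly at the threshold (5), which is $T_1=T_2+2/\log2$.

Finally, the example shows that the logarithm in $e(\gamma)$ is necessary at the threshold. Let $\theta=0$ and $s=\sqrt\ell$, so that the discounted payoff is $(s\,g(s,y)+y)/(1+s)$. Gibbs' inequality gives $H(y)\le y\log(1/s)+s$. For small $s$, it follows that
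$$v_\gamma\ge\frac{s^2\big(T_1\log(1/s)-2-T_2\big)}{1+s}=\big(T_1/2-o(1)\big)\,\ell\log(1/\ell),$$
whereas no strategy has a long-run guarantee above $v=0$.

## VI. Conclusions and Future Work

We determined the worst-case value of memory in entropy-regularized stochastic games in terms of the payoff range, the action sets, the two temperatures and the confinement cost. Beyond a sharp threshold, the stationary strategies computed for a nearly undiscounted game are near-optimal at all long horizons. Below it, there are games in which no finite-memory strategy is near-optimal.

The threshold is a worst-case statement, and a particular game may need no memory even when (5) fails. Describing the exact set of such temperatures for a given game is a natural next step. Another is to allow privately randomized memory, which our lower bound does not cover.

## Appendix A

**Proof of Proposition 1:** We use the following theorem of [4]. In a finite stochastic game with observed states and actions, the $N$-stage and discounted values have a common limit $v'$. Moreover, for each $\epsilon>0$, player 1 has a strategy that guarantees $v'-\epsilon$ in all sufficiently long games.

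Fix $\epsilon>0$ and put $\epsilon':=(T_1+T_2)\epsilon$. Let $\mathcal A$ be the vertex set of a triangulation of $\Delta(\mathcal U)$ such that $D$ varies by at most $\epsilon$ on each cell. By compactness, there is a finite set $\mathcal B\subset\Delta(\mathcal W)$ of fully supported distributions such that each $b\in\Delta(\mathcal W)$ satisfies $b'\ge e^{-\epsilon}b$ coordinatewise for some $b'\in\mathcal B$.

Consider the finite game in which player 1 chooses $(a,b')\in\mathcal A\times\mathcal B$ and player 2 chooses $w\in\mathcal W$. The transition law is $\mathcal P(\cdot|x,a,w)$, and the payoff is
$$\mathcal R(x,a,w)-T_1D(a)+T_2\log(k\,b'(w)).$$
We claim that its Shapley operator $\Psi'$ satisfies $\Psi-\epsilon'\le\Psi'\le\Psi$. The upper bound follows from the convexity of $D$ and Gibbs' inequality $\sum_wb(w)\log(kb'(w))\le D(b)$.

For the lower bound, let $a^\star$ attain the maximum in $\Psi(z)[x]$, and let $b^\star$ be a best response to it. Then, for every $w$,
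$$\mathcal R(x,a^\star,w)-T_1D(a^\star)+\mathcal Pz(x,a^\star,w)+T_2\log(kb^\star(w))\ge\Psi(z)[x].$$
If $T_2>0$, this holds with equality, since $b^\star$ is the logit response. If $T_2=0$, the logarithmic term is absent and the inequality is immediate. Player 1 now mixes the vertices of the cell containing $a^\star$ with mean $a^\star$, and picks $b'\ge e^{-\epsilon}b^\star$. This proves the claim.

Both operators are nonexpansive, so the $N$-stage and discounted values of the two games differ by at most $\epsilon'$. As $\epsilon$ is arbitrary, $v_N$ and $v_\gamma$ have a common limit $\hat v$, and $v'\ge\hat v-\epsilon'$. Clearly $v\le\hat v$.

For the converse, player 1 simulates the strategy given by [4]. It draws $(\mathbf a_t,\mathbf b_t)\in\mathcal A\times\mathcal B$ privately as prescribed, and then draws $U_t$ from $\mathbf a_t$. Against any $\tau$, the process $(X_t,\mathbf a_t,\mathbf b_t,W_t)$ is a play of the finite game, in which player 2 uses the conditional law of $W_t$ given the past of this process and $X_t$. The expected average payoff of this play is thus at least $v'-\epsilon$ for all large $N$, uniformly in $\tau$.

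Set $\sigma_t(h_t):=\mathbb E[\mathbf a_t|h_t]$. This does not depend on $\tau$, whose factors cancel in Bayes' formula. The strategy $\sigma$ induces the same law of $h_t$ as the simulation. Given $h_t$, the action $W_t$ is independent of $(\mathbf a_t,\mathbf b_t)$. By the inequalities of Jensen and Gibbs, $\mathbb Eg_t$ is therefore at least the expected stage payoff of the finite game. Hence $v\ge\hat v-\epsilon'-\epsilon$. $\square$

**Proof of Proposition 2:** The upper bound holds because $D\le\log m$. For the lower bound, fix a confinement $\mathcal C$ of cost $c$, and draw $X_1$ from its invariant distribution. Let $\mathbb P$ and $\mathbb P_0$ be the laws of $(X_1,U_1,\dots,U_n,X_{n+1})$ when player 2 uses $f$ and player 1 uses $\sigma$ or plays uniformly, respectively. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P_0)=nc$.

Under $\mathbb P$, the play stays in $\mathcal C$. Under $\mathbb P_0$, it leaves with probability at least $(p/m)^n$, since every state of $\mathcal C$ has an exit path with at most $n$ transitions. The data processing inequality gives $nc\ge-\log(1-(p/m)^n)\ge(p/m)^n$. $\square$

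**Proof of Proposition 3:** Consider vectors $\mu\ge0$ indexed by $(\mathcal X\setminus S)\times\mathcal U$. Write $\mu(x):=\sum_u\mu(x,u)$, with $\mu(x)=0$ on $S$, and $|\mu|:=\sum_x\mu(x)$. With $\psi(s):=s\log s$ and $\psi(0):=0$, define
$$(\Lambda\mu)(x'):=\mu(x')-\sum_{x,u}\mu(x,u)\,\mathcal P(x'|x,u,f(x)),\qquad x'\in\mathcal X,$$
$$F(\mu):=\sum_{x:\,\mu(x)>0}\mu(x)\,D\Big(\frac{\mu(x,\cdot)}{\mu(x)}\Big)=|\mu|\log m+\sum_{x,u}\psi(\mu(x,u))-\sum_x\psi(\mu(x)).$$

We first show that
$$\nu\ge0,\quad\Lambda\nu=0\quad\Longrightarrow\quad F(\nu)\ge\kappa|\nu|. \tag{6}$$
Let $\sigma'$ be a stationary strategy with $\sigma'(x)=\nu(x,\cdot)/\nu(x)$ wherever $\nu(x)>0$. The state marginal of $\nu$ is invariant for the chain induced by $(\sigma',f)$. It is therefore a nonnegative combination of invariant distributions of recurrent classes disjoint from $S$. Each of these classes is a confinement, because $S$ can be reached from it under $(\sigma,f)$. This proves (6).

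Now let $\mu(x,u)$ be the expected number of stages $t<t_S$ with $(X_t,U_t)=(x,u)$. Then $|\mu|=L$, and $F(\mu)$ is the expectation to be bounded. Moreover, $\Lambda\mu$ is the law of $X_1$ minus the law of $X_{t_S}$, so $\|\Lambda\mu\|_1\le2$.

Hoffman's theorem [14] gives a constant $c_\Lambda$ such that every $\mu\ge0$ lies within $\ell_1$-distance $c_\Lambda\|\Lambda\mu\|_1$ of the cone $\{\nu\ge0:\Lambda\nu=0\}$. There are finitely many pairs $(f,S)$, and $\Lambda$ does not depend on $\sigma$. Hence there are a constant $d\ge1$, depending only on $\mathcal P$, and a point $\nu$ of the cone with $\|\mu-\nu\|_1\le d$.

If $0\le s\le L$, $s'\ge0$ and $|s-s'|\le d$, then integrating $|\psi'|\le1+|\log|$ gives
$$|\psi(s)-\psi(s')|\le1+d+d\log(L+d).$$
Together with (6), this yields
$$F(\mu)\ge\kappa(L-d)-d\log m-n(m+1)\big(1+d+d\log(L+d)\big).$$
The claim follows from $\log(L+d)\le\log d+\log(1+L)$. $\square$

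**Proof of Proposition 5:**

*(a)* The absorbing states are not confinements, so a confinement consists of high and low states. At $\mathrm{hi}_1$ and $\mathrm{lo}_1$, any action $u\ne0$ causes absorption with positive probability, whatever $w$ is. Hence $\sigma$ plays $u=0$ with probability one at each state of the confinement with subscript $1$. Every non-absorbing transition redraws the subscript, so these states have invariant mass $q$. The cost is thus at least $q\log m$. Equality holds if $f\equiv0$ and $\sigma$ plays $0$ at $\mathrm{hi}_1$ and uniformly at $\mathrm{hi}_0$.

*(b)* As in [13], we build a sequence of replies and average over it. Fix a finite-memory strategy $\sigma$, a high initial state $x$, and $\epsilon>0$. Let $s(t,j)$ be the probability with which $\sigma$ plays $u\ne0$ at $\mathrm{hi}_1$ at stage $t$ with memory $j$.

For a set $E$ of pairs $(t,j)$, define a strategy $\tau_E$ as follows. At $\mathrm{hi}_0$, it plays $0$. At $\mathrm{hi}_1$, it plays $1$ if $(t,M_t)\in E$ and $0$ otherwise. At all other states, it plays uniformly. This is a valid strategy because $M_t$ is a function of $h_t$. Let $p_E(t,j)$ be the probability of $\{X_t=\mathrm{hi}_1,\ M_t=j\}$ under $(\sigma,\tau_E)$. An action $u\ne0$ at $\mathrm{hi}_1$ causes absorption with probability at least $\xi$, so
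$$\sum_{t,j}p_E(t,j)\,s(t,j)\le1/\xi. \tag{7}$$

Set $E_0:=\emptyset$. Given $E_i$, let $J_i:=\{(t,j):p_{E_i}(t,j)\ge\epsilon/|\mathcal M|\}$. By (7), $s$ is summable on $J_i$. Choose $t_i$ such that its sum over the pairs of $J_i$ with $t\ge t_i$ is at most $\epsilon2^{-i-1}$. Add those pairs to $E_i$ to form $E_{i+1}$. The sum of $s$ over each $E_i$ is at most $\epsilon$. Therefore, under each $\tau_{E_i}$, the state $\mathrm{win}$ is reached with probability at most $\epsilon$.

Fix an integer $I\ge|\mathcal M|/\epsilon$ and a stage $t\ge\max_{i<I}t_i$. The sections $E_i(t):=\{j:(t,j)\in E_i\}$ increase with $i$. Hence $E_{i+1}(t)=E_i(t)$ for all but at most $|\mathcal M|$ indices $i<I$. For such an index, every $j\notin E_i(t)$ has $p_{E_i}(t,j)<\epsilon/|\mathcal M|$, so
$$\Pr(X_t=\mathrm{hi}_1,\ W_t=0)\le\epsilon\quad\text{under }\tau_{E_i}.$$
Averaged over all $i<I$, this probability is at most $2\epsilon$.

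Between any two stages with $X_t=\mathrm{hi}_1$ and $W_t=1$, the play must move from a low state to a high state. The expected number of these stages among the first $N$ is therefore at most $1+\zeta N$. Also, for $t\ge2$, the probability that $X_t$ is high equals $\Pr(X_t=\mathrm{hi}_1)/q$. Finally, $g_t$ is at most $\rho+T_2\log k$ at high states, at most $\rho$ at $\mathrm{win}$, and at most $0$ elsewhere. It follows that
$$G(x,\sigma)\le\limsup_{N\to\infty}\frac1I\sum_{i<I}\Phi_N(x,\sigma,\tau_{E_i})\le\rho\epsilon+(\rho+T_2\log k)\,\frac{2\epsilon+\zeta}{q}.$$
Letting $\epsilon\to0$ proves (b).

*(c)* Let $\epsilon:=(\theta-c)/2$. Entropy is continuous and vanishes at point masses, so there is a $K_0\geq0$ with
$$T_2H(b)\le\epsilon+K_0(1-b(0))\quad\text{for all }b\in\Delta(\mathcal W). \tag{8}$$
Choose $K>0$, and then $\xi\in(0,1)$, such that
$$(\rho-c)K\ge K_0+\frac{T_1\log m+c}{\zeta},\qquad cK\xi\le\epsilon. \tag{9}$$
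Let $\gamma$ be so close to one that $K\ell\le1$. Define a stationary strategy $\sigma$ as follows. At $\mathrm{hi}_1$, it plays $1$ with probability $K\ell$ and $0$ otherwise. At $\mathrm{lo}_1$, it plays $0$. At all other states, it plays uniformly. Start the game by going high, and let $\tau$ be arbitrary.

For an event $E$ concerning a single stage, write $\mu[E]:=(1-\gamma)\sum_t\gamma^{t-1}\Pr(E\text{ occurs at stage }t)$. Put $\alpha:=\mu[\text{high}]$ and $y_i:=\mu[X=\mathrm{hi}_i,\ W\ne0]$. The transition table gives
$$\mu[\mathrm{hi}_1]=q\alpha,\qquad \mu[\mathrm{win}]=\frac{y_0+K\ell y_1}{\ell}\ge K(y_0+y_1),\qquad \mu[\mathrm{lose}]\le K\xi\alpha.$$
It also gives $\mu[\text{low}]\le y_1+(1-\zeta)\mu[\text{low}]$, so $\mu[\text{low}]\le y_1/\zeta$.

We now split $\Phi_\gamma-c$ according to the current state.

- By (8) and (a), the high states contribute at least
$$\alpha(\rho+T_2\log k-T_1q\log m-c-\epsilon)-K_0(y_0+y_1)=\epsilon\alpha-K_0(y_0+y_1).$$
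- The state $\mathrm{win}$ contributes at least $(\rho-c)K(y_0+y_1)$.
- The state $\mathrm{lose}$ contributes at least $-cK\xi\alpha$.
- The low states contribute at least $-(T_1\log m+c)\,y_1/\zeta$.

By (9), the sum is nonnegative. Hence $q\,v_\gamma(\mathrm{hi}_1)+(1-q)\,v_\gamma(\mathrm{hi}_0)\ge c$. Letting $\gamma\to1$ and applying Proposition 1 proves (c). $\square$
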